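# ETH-Tight Bounds for Approximate Euclidean $k$-Center in High Dimensions

Claude

*Autonomous unpublished manuscript*

Since 2003, the best $(1+\epsilon)$-approximation scheme for the $k$-center problem on $n$ points of $\mathbb R^d$, with $d$ unrestricted, has taken time $2^{O((k/\epsilon)\log k)}nd$. We show that its exponent, including the factor $\log k$, is optimal under the Exponential Time Hypothesis (ETH), and we determine how it improves as the dimension drops. For $k\ge2$, let

$$E=kd\,\log\Big(1+\frac{\log k}{d\epsilon}\Big).$$

For $d\ge\log k$ we give a deterministic scheme with running time $2^{O(E)}nd$. For $d\ge C_0\log k$ and $\epsilon\le\epsilon_0$, where $C_0$ and $\epsilon_0$ are absolute constants, we reduce 3-SAT with $\Omega(E)$ clauses to $(1+\epsilon)$-approximate $k$-center on $(k/\epsilon)^{O(1)}$ points. With $z$ outliers, unrestricted dimension, $\epsilon\le\epsilon_0$ and $k+\epsilon z\ge2$, we obtain an algorithm and a matching reduction with exponent $(k/\epsilon)\log(k+\epsilon z)$.

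Categories and Subject Descriptors: F.2.2 [**Analysis of algorithms and problem complexity**]: Nonnumerical Algorithms and Problems

Additional Key Words and Phrases: $k$-center, core-sets, minimum enclosing ball, outliers, lower bounds

## 1. INTRODUCTION

The *Euclidean $k$-center* problem asks for $k$ balls of the least common radius that cover a given set of $n$ points in $\mathbb R^d$. It was one of the first applications of core-sets for the minimum enclosing ball (MEB). One repeatedly takes an uncovered point and guesses its cluster, and the core-set bound limits the number of guesses [3]. The $O(1/\epsilon)$ core-sets of Kumar, Mitchell and Yıldırım [13] and of Bădoiu and Clarkson [2] give running time $2^{O(1/\epsilon)}nd$ for two centers and $2^{O((k/\epsilon)\log k)}nd$ in general.

The authors of [13] ask whether 2-center, $k$-center and MEB with outliers can be solved practically in high dimensions. They also draw attention to the range $d<1/\epsilon$, where their experiments produce much smaller core-sets.

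We settle the worst-case form of these questions, assuming ETH, for all sufficiently small $\epsilon$ and all dimensions above a constant multiple of $\log k$. The governing quantity is

$$E(k,d,\epsilon)=kd\log(1+\Lambda),\qquad\text{where}\quad\Lambda=\frac{\log k}{d\epsilon}.$$

Theorem 1 gives an algorithm with running time $2^{O(E)}nd$. Theorem 2 shows that every triple $(k,d,\epsilon)$ in this range can encode arbitrary 3-CNF formulas with $\Omega(E)$ clauses. Under ETH this has the following consequences.

- In unrestricted dimension, the exponent $(k/\epsilon)\log k$ is optimal. In particular, 2-center has no scheme with running time $2^{o(1/\epsilon)}(nd)^{O(1)}$.
- For a fixed $\epsilon\le\epsilon_0$, time $2^{o(k\log k)}(nd)^{O(1)}$ is impossible already in dimension $O(\log k)$.
- The dimension starts to help at $d\approx(\log k)/\epsilon$. For two centers the exponent is $d\log(1+1/(d\epsilon))$, which can be much larger than the core-set size $\min\{1/\epsilon,d+1\}$.
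- For $d\ge C_0\log k$ and $kd$ sufficiently large, the exact problem requires time $n^{\Omega(kd)}$. This matches exhaustive search.

Theorem 3 treats outliers in unrestricted dimension. It shows that the $n^{O(1/\epsilon)}$-time scheme for MEB with outliers [18] has the optimal exponent, up to a constant factor.

**Preliminaries.** Logarithms are binary, norms are Euclidean, and $[k]=\{1,\dots,k\}$. We write $r_k(S)$ for the least radius of $k$ balls that cover $S$. Centers may lie anywhere. Upper bounds count arithmetic operations. Lower bounds refer to rational inputs and allow a factor polynomial in the number of bits per coordinate.

By the sparsification lemma [11], ETH is equivalent to the following statement: for some $\delta>0$, no deterministic algorithm decides 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$.

The function $E$ is nondecreasing in $d$, and

$$E\le\frac{2k\log k}{\epsilon},\qquad E\ge\frac{k\log k}{\epsilon}\ \text{ if }\Lambda\le1,\qquad E\ge kd\ \text{ if }\Lambda\ge1.\tag{1}$$

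**Related work.** Gonzalez [10] computes a 2-approximation in $O(nkd)$ time. Feder and Greene [9] show that ratios below $1.82$ are NP-hard in the plane when $k$ is part of the input. Megiddo [15] proved that 2-center is NP-hard in unbounded dimension, and Cabello et al. [5] showed that solving it exactly in time $n^{o(d)}$ would refute ETH.

For fixed $d$, Agarwal and Procopiuc [1] give a scheme with exponent $O(k^{1-1/d}\log(k/\epsilon))$. Some lower bound on $d$ is therefore needed in Theorem 2. Blank et al. [4] recently proved matching conditional lower bounds in fixed dimension. For the sum objectives $k$-means and $k$-median in high dimensions, the recent papers [7; 12] give conditional lower bounds of the form $2^{(k/\epsilon)^{1-\beta}}$ for each fixed $\beta>0$. Lower bounds for a relative of the outlier problem, learning a halfspace with a margin, appear in [8].

Besides the core-set bound, a standard grid search gives the exponent $O(kd\log(2/\epsilon))$. Theorem 1 improves on the better of the two by at most a factor $O(\log(2/\epsilon))$. At $d=\log k/(\epsilon\log\frac1\epsilon)$ it gains a factor of order $\log\frac1\epsilon/\log\log\frac1\epsilon$.

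Several ingredients are borrowed. The algorithm uses the branching of [3], the Frank–Wolfe steps studied in [2; 6; 17], and the perceptron argument [16]. In the reduction, grouping Boolean variables is standard [19], storing $k\log k$ bits in a permutation goes back to [14], and pairs of mirror-image balls appear in [15; 5].

**Outline of paper.** Section 2 translates disjunctions of linear inequalities into covering by balls. Section 3 presents the algorithm and states the main theorems, which are proved in Sections 4 and 5. Section 6 treats outliers, and Section 7 lists open problems.

## 2. DISJUNCTIVE FORMULATION

Suppose that the center of a unit ball moves by $ax$, where $\|x\|^2\le B$. Its squared distance to a boundary point changes by a linear term of the form $a\langle w,x\rangle$ and by a quadratic term of size at most $a^2B$. If $a$ is a small multiple of $1/B$, a constant change in $\langle w,x\rangle$ outweighs the quadratic term. One center can thus store $B$ independent choices, each of which can be checked at accuracy $\epsilon\approx1/B$. Since the objective is a maximum, a single failed check is detected, and no PCP is needed.

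Let $x_1,\dots,x_k$ be unknown vectors in $\mathbb R^D$. A *test* is a triple $\tau=(J,w,\beta)$ with $\emptyset\ne J\subseteq[k]$, $w\in\mathbb R^D$, $\|w\|\le2$ and $\beta\in[-2,2]^J$. We allow two kinds:

- a *narrow* test has $|J|\le4$;
- a *wide* test has $J=[k]$ and all $\beta_j$ equal.

The vectors *pass* the test if $\langle w,x_j\rangle\ge\beta_j$ for some $j\in J$. They *$\gamma$-pass* it if $\langle w,x_j\rangle\ge\beta_j-\gamma$ for some $j\in J$. We also write tests with "$\le$", by negating $w$ and $\beta$.

**Lemma 1.** *Let $k\ge1$, $B\ge1$, $0<\gamma\le1$ and $0<\epsilon\le\gamma^2/(2\cdot10^5B)$. Given a list of tests, one can compute in polynomial time a set $F$ and a point $q_\tau$ for each test $\tau$, all rational and in dimension $D+O(\log 2k)$, with the following properties.*

*(i) If $\|x_j\|^2\le B$ for all $j$, then some $k$ unit balls cover $F$ and the points $q_\tau$ of all tests passed by $x_1,\dots,x_k$.*

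*(ii) If $k$ balls of radius $1+\epsilon$ cover $F$, then there are vectors $x_1,\dots,x_k$ that $\gamma$-pass every test $\tau$ for which $q_\tau$ is covered.*

*Proof.* Put $a=\gamma/(100B)$ and $\sigma=a^2B$. Then $a\le0.01$, $\sigma\le10^{-4}$ and $\epsilon\le\sigma/16$.

Choose unit vectors $f_1,\dots,f_k\in\mathbb R^{d_0}$ with $|\langle f_i,f_j\rangle|\le0.01$ for $i\ne j$, where $d_0=O(\log2k)$. By Hoeffding's inequality, a greedy search among the normalized sign vectors finds them, in time polynomial in $k$. We work in $\mathbb R^{d_0}\oplus\mathbb R^D\oplus\mathbb Re_0$, where $e_0$ is a unit vector, and set $u_j=0.8f_j$.

*The test points.* For a narrow test, let $p$ be the vector in the span of $\{f_j:j\in J\}$ with

$$\langle p,u_j\rangle=0.08-a\beta_j/4\qquad(j\in J).$$

Then $0<\langle p,f_j\rangle\le0.11$ for $j\in J$. The Gram matrix of these $f_j$ is diagonally dominant, so $p$ exists and its coefficients are at most $0.11/0.97<0.12$ in absolute value. Hence $\|p\|^2<0.06$, and $|\langle p,u_i\rangle|<0.005$ for $i\notin J$. Let

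$$q_\tau=p+w/4+se_0,$$

with $s\ge0$ chosen so that $\|q_\tau\|^2=0.52$. For a wide test, use the same formula with $p=0$ and $\|q_\tau\|^2=0.36+a\beta_1/2$. Both choices are possible because $\|w/4\|^2\le0.25$. In either case,

$$\|q_\tau-u_j\|^2=1+a\beta_j/2\quad(j\in J),\qquad\|q_\tau-u_i\|^2\ge1.15\quad(i\notin J).\tag{2}$$

*The set $F$.* For $j\in J$ write $q_\tau-u_j=\xi_{\tau j}+w/4$, where $\xi_{\tau j}=p+se_0-u_j$. By (2), $0.74\le\|\xi_{\tau j}\|^2\le1.01$. The set $F$ consists of the points $1.8f_j$ and $u_j\pm e_0$ for $j\in[k]$, together with the *guard* $u_j-\xi_{\tau j}/\|\xi_{\tau j}\|$ for each test $\tau$ and each $j\in J$.

We first prove (i) for squared radius $1+\sigma$ and (ii) for squared radius $1+2\sigma$.

*Property (i).* Use the centers $u_j+ax_j$. Every point of $F$ is some $u_j$ plus a unit vector orthogonal to $\mathbb R^D$. Its squared distance from center $j$ is therefore $1+a^2\|x_j\|^2\le1+\sigma$. If $j\in J$ and $\langle w,x_j\rangle\ge\beta_j$, then

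$$\|q_\tau-u_j-ax_j\|^2=1+\tfrac a2\big(\beta_j-\langle w,x_j\rangle\big)+a^2\|x_j\|^2\le1+\sigma.$$

*Property (ii).* Each ball has squared diameter less than $4.01$. The $k$ points $1.8f_j$ have pairwise squared distances above $6.4$, so each ball contains exactly one of them. Number the balls accordingly.

For $i\ne j$, the points $u_j\pm e_0$ have squared distance above $4.8$ from $1.8f_i$, so both lie in ball $j$. If that ball has center $u_j+y_j$, averaging the two squared distances gives $\|y_j\|^2\le2\sigma$. Thus ball $j$ lies within distance $1.02$ of $u_j$.

Consider the guard defined by $\xi=\xi_{\tau j}$. For $i\ne j$,

$$\langle u_j-u_i,\xi\rangle\le1.6\|p\|-0.63<0,$$

so its squared distance from $u_i$ is at least $1+\|u_j-u_i\|^2>2$. The guard must therefore lie in ball $j$. Expanding $\big\|y_j+\xi/\|\xi\|\big\|^2\le1+2\sigma$ gives

$$\langle y_j,\xi_{\tau j}\rangle\le\sigma\|\xi_{\tau j}\|\le1.5\,\sigma.\tag{3}$$

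Let $ax_j$ be the component of $y_j$ in $\mathbb R^D$, and suppose that ball $j$ contains $q_\tau$. Then $j\in J$ by (2). Using (2) and (3),

$$1+2\sigma\ \ge\ \|q_\tau-u_j-y_j\|^2\ \ge\ 1+\tfrac a2\beta_j-3\sigma-\tfrac a2\langle w,x_j\rangle.$$

Hence $\langle w,x_j\rangle\ge\beta_j-10\sigma/a=\beta_j-\gamma/10$, as required.

*Rounding.* Since $4\epsilon\le\sigma/4$, we have $(1+4\epsilon)^2(1+\sigma)\le1+2\sigma$. Divide all coordinates by $(1+\epsilon)\sqrt{1+\sigma}$. Now (i) holds for radius $1-\epsilon/2$ and (ii) holds for radius $1+3\epsilon/2$. Finally, move each point by at most $\epsilon/2$ to a rational point. □

## 3. THE ALGORITHM

We first describe a decision procedure for the target radius $1$, with $0<\epsilon\le1/2$. Each center passes through three phases:

1. The first $T$ points assigned to it locate it to within $2/\sqrt T$.
2. One guess from a grid $G$ reduces the error to $2\epsilon\sqrt T$.
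3. At most $16T$ further points correct it.

Assigning a point costs $\log k$ bits of guessing, and we choose $T$ accordingly. If $\Lambda\le1$, let $T=\lceil1/\epsilon\rceil$ and $G=\{0\}$. If $\Lambda>1$, let $T=\lceil d/\log k\rceil$, and let $G$ consist of the points of the lattice $4\epsilon\sqrt{T/d}\;\mathbb Z^d$ with norm at most $2/\sqrt T+2\epsilon\sqrt T$. In both cases,

$$\text{every vector of norm at most }2/\sqrt T\text{ is within }2\epsilon\sqrt T\text{ of }G.\tag{4}$$

**Algorithm 1.** Finds $k$ balls of radius $1+\epsilon$ covering $S$ whenever $r_k(S)\le1$.

```
State: a counter t_j and a center c_j for each j in [k].
       Initially t_j = 0; c_j is undefined while t_j = 0.

SEARCH(state):
 1: if every point of S is within 1+ε of a defined center then
 2:     output the centers and halt
 3: p ← a point of S farther than 1+ε from all defined centers
 4: for each j with t_j < 17T do
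 5:     if t_j = 0 then c ← p
 6:     else if t_j < T then c ← c_j + (2/(t_j+3))(p − c_j)
 7:     else c ← c_j + ε(p − c_j)
 8:     if t_j + 1 = T then H ← G else H ← {0}
 9:     for each g in H do
10:         SEARCH(state with (t_j, c_j) replaced by (t_j+1, c+g))
```

Our main results bound the cost of this search and show that its exponent cannot be improved.

**Theorem 1.** *Let $k\ge2$, $d\ge\log k$ and $0<\epsilon<1$. A $(1+\epsilon)$-approximate $k$-center solution for $n$ points in $\mathbb R^d$ can be computed deterministically in time $2^{O(E(k,d,\epsilon))}nd$.*

**Theorem 2.** *There are absolute constants $C_0,c_0,\epsilon_0>0$ with the following property. Let $k\ge2$, $d\ge C_0\log k$ and $0<\epsilon\le\epsilon_0$. Any 3-CNF formula with at most $c_0E(k,d,\epsilon)$ clauses can be transformed, in deterministic time $(kd/\epsilon)^{O(1)}$, into a set $S$ of $(k/\epsilon)^{O(1)}$ rational points in $\mathbb R^d$. If the formula is satisfiable then $r_k(S)\le1$, and otherwise $r_k(S)>1+\epsilon$.*

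**Corollary 1.** *Assume ETH.*

*(a) Let $(k_N,d_N,\epsilon_N)$, for $N=1,2,\dots$, be triples as in Theorem 2 that are computable in time $2^{o(N)}$ and satisfy $E=\Theta(N)$ and $\log(d_N/\epsilon_N)=o(N)$. Even on inputs with these parameters, $r_k(S)$ cannot be $(1+\epsilon)$-approximated in time $2^{o(E)}(nd)^{O(1)}$.*

*(b) There is $c>0$ such that, for all fixed $k\ge2$ and $d\ge C_0\log k$ with $kd\ge1/c$, no algorithm decides whether $r_k(S)\le1$ in time $O(n^{ckd})$.*

Part (a) covers a fixed $k$ with $\epsilon\to0$, a fixed $\epsilon$ with $k\to\infty$, and intermediate relations such as $\epsilon=k^{-b}$ for a fixed rational $b>0$. In each of these cases the choice $d=\lceil(\log k)/\epsilon\rceil$ gives $E=\Theta((k/\epsilon)\log k)$.

## 4. ANALYSIS OF THE ALGORITHM

One identity controls both kinds of update.

**Lemma 2.** *Let $\|p-c^*\|\le1$ and $\|p-c\|>1+\epsilon$, where $0<\epsilon\le1/2$. Put $c'=c+\lambda(p-c)$.*

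*(a) If $t\ge1$, $\|c-c^*\|^2\le4/(t+3)$ and $\lambda=2/(t+3)$, then $\|c'-c^*\|^2\le4/(t+4)$.*

*(b) If $\lambda=\epsilon$, then $\|c'-c^*\|^2\le\|c-c^*\|^2-\epsilon^2/4$.*

*Proof.* We have

$$\|c'-c^*\|^2=(1-\lambda)\|c-c^*\|^2+\lambda\|p-c^*\|^2-\lambda(1-\lambda)\|p-c\|^2.$$

In case (a), this is at most

$$2\lambda(1-\lambda)+\lambda^2=\frac{4(t+2)}{(t+3)^2}\le\frac4{t+4}.$$

In case (b), the last two terms sum to at most

$$\epsilon-\epsilon(1-\epsilon)(1+\epsilon)^2=-\epsilon^2(1-\epsilon-\epsilon^2)\le-\epsilon^2/4.\qquad\square$$

Part (a) makes progress however slightly $p$ is uncovered. This is why each center needs only one grid guess.

**Lemma 3.** *If $r_k(S)\le1$, then Algorithm 1 outputs a cover of radius $1+\epsilon$.*

*Proof.* Fix unit balls with centers $c_1^*,\dots,c_k^*$ that cover $S$. We follow a branch of the search along which, for every $j$,

$$\|c_j-c_j^*\|^2\le\begin{cases}4/(t_j+3)&\text{if }1\le t_j<T,\\(17T-t_j)\,\epsilon^2/4&\text{if }T\le t_j\le17T.\end{cases}\tag{5}$$

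Suppose that Step 3 selects $p$, and choose $j$ with $\|p-c_j^*\|\le1$. If $t_j=17T$, then (5) gives $c_j=c_j^*$, and $p$ would be covered. So Step 4 tries this $j$.

If $t_j<T$, the new center $c$ satisfies $\|c-c_j^*\|^2\le4/(t_j+4)$. This is immediate for $t_j=0$ and follows from Lemma 2(a) otherwise. When $t_j+1=T$, property (4) supplies $g\in G$ with $\|c+g-c_j^*\|^2\le4\epsilon^2T$, which is (5) for the counter value $T$. If $t_j\ge T$, Lemma 2(b) preserves (5).

The branch can thus be extended whenever a point is uncovered. Its length is at most $17kT$, so it ends in a cover. □

*Proof of Theorem 1.* A node of the search tree is determined by a word of length at most $17kT$ over $[k]$ and by at most $k$ elements of $G$. There are at most $(17kT+1)\,k^{17kT}|G|^k$ nodes, and each costs $O(nkd)$ operations.

If $\Lambda\le1$, then $|G|=1$ and $kT\log k\le2E$ by (1).

If $\Lambda>1$, then $T\log k\le2d$, so again $kT\log k\le2E$. The lattice cubes centered at the points of $G$ have disjoint interiors and lie in a ball of radius $2/\sqrt T+4\epsilon\sqrt T$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $1/(\epsilon T)\le\Lambda$. Hence

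$$|G|\le\Big(\sqrt{2\pi e}\,\Big(1+\frac1{2\epsilon T}\Big)\Big)^d\le(1+\Lambda)^{4d}.$$

The set $G$ can be listed coordinate by coordinate in $O(d|G|)$ operations. In both cases, Algorithm 1 takes time $2^{O(E)}nd$.

To optimize the radius, compute $R$ with $R/2\le r_k(S)\le R$ by Gonzalez's algorithm [10]. If $R=0$ we are done. Otherwise run Algorithm 1, rescaled and with accuracy $\epsilon/3$, for the target radii $(R/2)(1+\epsilon/3)^i$, $i=0,1,\dots$, until it succeeds. By Lemma 3 this takes $O(1/\epsilon)$ runs, and the resulting radius is at most $(1+\epsilon/3)^2r_k(S)\le(1+\epsilon)r_k(S)$.

Replacing $\epsilon$ by $\epsilon/3$ at most triples $E$. Since $d\ge\log k$, monotonicity gives $E\ge\log(1+1/\epsilon)$, so the number of runs is absorbed in $2^{O(E)}$. □

## 5. THE LOWER BOUND

An *$(M,Q)$-instance* has $M$ left variables and $M$ right variables, all with values in $\{0,\dots,Q-1\}$. It also has a list of *forbidden pairs* $(X=v,\,Y=v')$, where $X$ is a left variable and $Y$ is a right variable. It is *solvable* if some assignment avoids all forbidden pairs.

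**Lemma 4.** *Let $Q\ge4$. A 3-CNF formula with at most $(M\log Q)/6$ clauses can be converted, in time $(MQ)^{O(1)}$, into an $(M,Q)$-instance that is solvable exactly when the formula is satisfiable.*

*Proof.* Let $s=\lfloor\log Q\rfloor\ge2$. The formula has at most $Ms/3$ clauses and at most $Ms$ variables. Divide the variables into $M$ groups of size at most $s$. Divide the clauses into $M$ groups of size at most $\lfloor s/2\rfloor$, which is possible since $\lfloor s/2\rfloor\ge s/3$.

The low $s$ bits of a left value assign truth values to one group of variables. The low bits of a right value, two per clause, select a literal from each clause of one group. Forbid a pair if the left value falsifies a literal selected by the right value. □

We say that a list of tests *$(m,h)$-represents* an instance if both of the following hold:

- if the instance is solvable, then some vectors with $\|x_j\|^2\le2m$ pass all the tests;
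- if some vectors $\gamma$-pass all the tests for $\gamma=1/(4h^2)$, then the instance is solvable.

We give two representations, each computable in time $(kmh)^{O(1)}$. The first uses wide tests to store $\Omega(\log k)$ bits in each unit of squared norm. It accounts for the factor $\log k$ in the exponent.

**Lemma 5.** *Let $k\ge50$, $16\le h\le k$ and $m\ge1$ be integers. There are $M\ge mk/20$ and $Q\ge\max\{5,k^{1/4}\}$ such that every $(M,Q)$-instance has an $(m,h)$-representation with $D\le20m\log k/\log h$.*

*Proof.* Let $Q$ be the largest prime with $2Q^2\le k$. Then $Q\ge5$, and $Q^2\ge k/8$ by Bertrand's postulate. Hence $Q\ge k^{1/4}$. Put $M=mQ(Q-1)/2\ge mk/20$ and $\alpha=4/h^2$.

*Items.* Let $L=\lceil4\log k/\log h\rceil\le5\log k/\log h$, and consider words of length $L$ over $h$ letters. At most $2^Lh^{L/2}$ words agree with a given word in more than half of the positions. A greedy search therefore finds at least $h^{L/4}\ge k$ words that differ pairwise in at least half of the positions.

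Replace the letters by the vertices of a regular $h$-gon on the unit circle, and divide by $\sqrt L$. We obtain unit vectors $b_\pi\in\mathbb R^{2L}$, indexed by $\pi\in\mathbb F_Q^2$, with

$$\langle b_\pi,b_{\pi'}\rangle\le1-\sin^2(\pi/h)\le1-\alpha\qquad(\pi\ne\pi').$$

Let $\mathbb R^D$ consist of $m$ left blocks and $m$ right blocks, each a copy of $\mathbb R^{2L}$. The *item* $b_{i,\pi}$ is the vector $b_\pi$ placed in block $i$.

*Variables.* Assign $Q^2$ indices $j\in[k]$ to the left side and another $Q^2$ to the right side. On each side call $Q(Q-1)/2$ indices *active*, and give them slopes $\lambda_j\in\mathbb F_Q$ so that each slope occurs $(Q-1)/2$ times. Identify the $M$ variables of a side with the pairs $(j,i)$, where $j$ is an active index and $i$ is a block of that side. The item $b_{i,\pi}$ *gives* the variable $(j,i)$ the value $\pi_2-\lambda_j\pi_1$.

*Tests.* We use four families.

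1. If $j$ is not on the side of block $i$, then $\langle b_{i,\pi},x_j\rangle\le0$ and $\langle b_{i,\pi},x_j\rangle\ge0$ for every $\pi$.
2. For all $j$, $i$ and $\pi\ne\pi'$, $\langle b_{i,\pi}+b_{i,\pi'},x_j\rangle\le2-\alpha$.
3. For all $i$ and $\pi$, some $j\in[k]$ has $\langle b_{i,\pi},x_j\rangle\ge1$.
4. If $b_{i,\pi}$ and $b_{i',\pi'}$ give $(j,i)$ and $(j',i')$ a forbidden pair of values, then $\langle b_{i,\pi}+b_{i',\pi'},x_l\rangle\le1-\alpha$ for some $l\in\{j,j'\}$.

*Completeness.* Fix a solution and a block $i$. For each active $j$ on its side, the points $\pi$ that give $(j,i)$ its value form a line of slope $\lambda_j$ in $\mathbb F_Q^2$.

A set of active indices with $r$ distinct slopes has at most $r(Q-1)/2$ members. Their lines contain at least $rQ-\binom r2\ge r(Q+1)/2$ points, because $r\le Q$. By Hall's theorem we can choose distinct points on these lines, one for each active index. Distribute the remaining points among the inactive indices of that side, one each.

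Do this for every block, and let $x_j$ be the sum of the items that $j$ receives. Then $\|x_j\|^2\le m$, and families 1–3 are passed. In a test of family 4, at least one of $j,j'$ did not receive the item named for it. That index has inner product at most $1-\alpha$ with this item and $0$ with the other, so the test is passed.

*Soundness.* Suppose that all tests are $\gamma$-passed, where $\gamma=\alpha/16$. Say that $j$ *holds* an item if their inner product is at least $1-\gamma$.

By family 3 every item is held, and by family 1 it is held by an index on its own side. By family 2 no index holds two items of one block, since $2-2\gamma>2-\alpha+\gamma$. A block has $Q^2$ items and its side has $Q^2$ indices. So each of those indices holds exactly one item of the block, and this assigns a value to every variable.

If a forbidden pair occurred, both inner products in the corresponding test of family 4 would be at least $1-2\gamma$, using family 1. This exceeds $1-\alpha+\gamma$, a contradiction. □

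The second representation stores $\log h$ bits in each coordinate. It is used when $k$ is small or the precision is high.

**Lemma 6.** *Let $k\ge2$, $h\ge4$ and $m\ge1$ be integers. There is $M\ge mk/7$ such that every $(M,h)$-instance has an $(m,h)$-representation with $D=2m$.*

*Proof.* There are $m$ left coordinates and $m$ right coordinates. If $k\ge4$, form $\lfloor k/4\rfloor$ left pairs $(j,j^*)$ of indices and equally many right pairs, all disjoint. If $k\le3$, a single pair serves both sides.

Put $M=m\max\{1,\lfloor k/4\rfloor\}\ge mk/7$. Identify each variable with a pair of its side, called its *owners*, and a coordinate $i$ of its side. An assignment is *encoded* by setting $x_j[i]=v/h$ and $x_{j^*}[i]=-v/h$ when this variable has value $v$. All other entries are $0$. Thus $\|x_j\|^2\le2m$.

We use three families of tests.

1. For each variable, $x_j[i]\le(h-1)/h$ and $x_{j^*}[i]\le0$. Also, for each $v=1,\dots,h-1$,
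$$x_j[i]\le(v-1)/h\quad\text{or}\quad x_{j^*}[i]\le-v/h.$$
2. If $j$ owns no variable with coordinate $i$, then $x_j[i]\le0$.
3. For a forbidden pair $(X=v,\,Y=v')$ with coordinates $i$ and $i'$, let $w=e_i+e_{i'}/h$, and let $J$ be the set of owners of $X$ and $Y$. For $j\in J$, let $\phi_j$ be the value of $\langle w,x_j\rangle$ in the encoding of an assignment with $X=v$ and $Y=v'$. This value does not depend on the other variables. The test requires $\langle w,x_j\rangle\ge\phi_j+1/h^2$ for some $j\in J$.

*Completeness.* Every encoding passes families 1 and 2. In family 3, the numbers $\langle w,x_j\rangle$ for $j\in J$ are $\pm X/h$ and $\pm Y/h^2$ if $k\ge4$, and $\pm(hX+Y)/h^2$ if $k\le3$. They are multiples of $1/h^2$ and they determine $(X,Y)$. If $(X,Y)\ne(v,v')$, one of them differs from $\phi_j$ by at least $1/h^2$. Either that index or its partner then passes the test.

*Soundness.* Suppose that all tests are $\gamma$-passed. Give each variable the least value $v$ with $x_j[i]\le v/h+\gamma$. By family 1 this value exists and satisfies $x_{j^*}[i]\le-v/h+\gamma$. Together with family 2, this shows that no entry of any $x_j$ exceeds the corresponding entry of the encoded assignment by more than $\gamma$.

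If a forbidden pair occurred, every $j\in J$ would satisfy

$$\langle w,x_j\rangle\le\phi_j+2\gamma<\phi_j+1/h^2-\gamma,$$

which contradicts family 3. □

*Proof of Theorem 2.* Choose $C_0\ge40$ so large that the $O(\log2k)$ extra coordinates of Lemma 1 number at most $(C_0/2)\log k$. Let $\epsilon_0=10^{-42}/(2C_0)$.

We may assume that $\Lambda\ge10^{42}$. Otherwise, work in a subspace of dimension $d'=\lfloor10^{-42}(\log k)/\epsilon\rfloor$. This dimension is still at least $C_0\log k$, and by (1) the change reduces $E$ by only a constant factor.

Put $h=\lfloor\Lambda^{1/6}\rfloor\ge10^7$, so that $\log h=\Omega(\log(1+\Lambda))$.

*Case 1: $k\ge50$ and $h\le k$.* Apply Lemma 5 with $m=\lfloor d\log h/(40\log k)\rfloor\ge1$. Then $D\le d/2$ and $M\log Q=\Omega(mk\log k)=\Omega(kd\log h)$. Moreover,

$$mh^4\epsilon\le\frac{h^4\log h}{\Lambda}\le\frac1h.$$

*Case 2: $k<50$ or $h>k$.* Here $\log k\le h$. Apply Lemma 6 with $m=\lfloor d/4\rfloor$ and $Q=h$. Again $D\le d/2$ and $M\log Q=\Omega(kd\log h)$. Moreover,

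$$mh^4\epsilon\le\frac{h^4\log k}{\Lambda}\le\frac1h.$$

In both cases $M\log Q=\Omega(E)$. For a suitable $c_0$, Lemma 4 converts the formula into an $(M,Q)$-instance, and we take its $(m,h)$-representation.

Since $mh^4\epsilon\le10^{-7}$, Lemma 1 applies with $B=2m$ and $\gamma=1/(4h^2)$. Let $S$ consist of $F$ and all the test points. It lies in dimension at most $d$. If the formula is satisfiable, then $r_k(S)\le1$ by Lemma 1(i). If $r_k(S)\le1+\epsilon$, then the formula is satisfiable by Lemma 1(ii).

Finally, $m,h\le1/\epsilon$, so $|S|=(k/\epsilon)^{O(1)}$ and the running time is as claimed. □

*Proof of Corollary 1.* (a) Given a formula with $N'$ clauses, choose $N=O(N')$ with $c_0E(k_N,d_N,\epsilon_N)\ge N'$. Since $k_N\le E=O(N)$, the reduction takes time $2^{o(N)}$. An estimate between $r_k(S)$ and $(1+\epsilon)r_k(S)$ is at most $1+\epsilon$ exactly when the formula is satisfiable. The assumed algorithm would therefore solve 3-SAT in time $2^{o(N')}$.

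(b) Given a formula with $N$ clauses, put $s=\lceil2N/(c_0kd)\rceil$ and $\epsilon=2^{-s}$. For large $N$ we have $\epsilon\le\min\{\epsilon_0,1/k,1/d^2\}$, so $c_0E\ge c_0kds/2\ge N$. The reduction has size and running time at most $2^{Cs}$, for an absolute constant $C$.

Since $ckd\ge1$, the assumed algorithm would decide the formula in time $2^{(2Cc/c_0)N}N^{O(1)}$. This contradicts ETH if $c$ is small enough. □

**Remark 1:** When $\Lambda\le1$, the proof has $h=O(1)$ and $m=\Theta(1/\epsilon)$, so $a=O(\epsilon)$ in Lemma 1. The known points $u_j$, after rescaling, then form a $(1+O(\epsilon))$-approximate solution. Improving the error of a given solution by a constant factor is thus already as hard as the whole problem.

**Remark 2:** We have not optimized the constants, and $\epsilon_0$ is very small. The lower bounds are asymptotic worst-case statements. They do not rule out good performance on inputs like those in the experiments of [13].

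## 6. OUTLIERS

For a multiset $S$, let $r_{k,z}(S)$ be the least radius of $k$ balls that cover all but at most $z$ of its points. The case $k=1$ is MEB with outliers. In this section the dimension is unrestricted.

**Theorem 3.** *Let $k\ge1$, $z\ge0$ and $0<\epsilon\le\epsilon_0$, with $k+\epsilon z\ge2$. Put $E'=(k/\epsilon)\log(k+\epsilon z)$.*

*(a) One can find $k$ balls of radius at most $(1+\epsilon)r_{k,z}(S)$ that miss at most $z$ points, in time $2^{O(E')}(nd)^{O(1)}$.*

*(b) There is an absolute constant $c_1>0$ such that any 3-CNF formula with at most $c_1E'$ clauses can be transformed, in time $((k+z)/\epsilon)^{O(1)}$, into a multiset $S$ with the following property. If the formula is satisfiable then $r_{k,z}(S)\le1$, and otherwise $r_{k,z}(S)>1+\epsilon$.*

*Proof.* (a) Run Algorithm 1 with $T=\lceil1/\epsilon\rceil$ and $G=\{0\}$. Add a branch that discards $p$, and allow it at most $z$ times on any path. In the proof of Lemma 3, take this branch whenever the optimal balls miss $p$.

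With $A=17kT\ge k/\epsilon$, the number of leaves is at most

$$k^A\binom{A+z}{A}\le\big(e(k+\epsilon z)\big)^A=2^{O(E')}.$$

Radius $0$ is easy to detect. Otherwise the optimal radius is within a factor $2$ of some distance between two input points. It therefore suffices to try $O(n^2/\epsilon)$ target radii with accuracy $\epsilon/3$.

(b) Suppose first that $\epsilon z<k^2$. Then $k\ge2$ and $E'=O((k/\epsilon)\log k)$. Apply Theorem 2 with $d=\lceil(\log k)/\epsilon\rceil$, and repeat each point $z+1$ times.

Now suppose that $\epsilon z\ge k^2$. Put $M=\lfloor10^{-7}k/\epsilon\rfloor$ and $Q=\lfloor z/(2M)\rfloor$. Then $Q\ge4\sqrt{\epsilon z}$, so $M\log Q=\Omega(E')$. Convert the formula into an $(M,Q)$-instance by Lemma 4.

Distribute the $2M$ variables evenly among $k$ owners $j\in[k]$. Use one coordinate $[X,v]$ for each variable $X$ and value $v$. An assignment is encoded by $x_j[X,v]=1$ if $j$ owns $X$ and $X=v$, with all other entries $0$. Thus $\|x_j\|^2\le B$ for $B=\lceil2M/k\rceil\le3\cdot10^{-7}/\epsilon$. The *hard* tests are as follows.

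1. Every entry of every $x_j$ is nonnegative.
2. If $j$ owns $X$ and $v\ne v'$, then $x_j[X,v]+x_j[X,v']\le1$.
3. For a forbidden pair $(X=v,\,Y=v')$ with a common owner $j$, $x_j[X,v]+x_j[Y,v']\le1$. If the two owners differ, this sum is at most $0$ for one of them.

The *soft* tests are $x_j[X,v]\ge1$, for each variable $X$, its owner $j$ and each value $v$. We add $z-2M(Q-1)$ copies of the impossible soft test $\langle0,x_1\rangle\ge1$.

Apply Lemma 1 with $\gamma=1/4$. Let $S$ contain each soft test point once, and each point of $F$ and each hard test point $z+1$ times.

The encoding of a solution passes all hard tests and fails exactly $z$ soft tests. Hence $r_{k,z}(S)\le1$.

Conversely, suppose that $r_{k,z}(S)\le1+\epsilon$. Then some vectors $\gamma$-pass all hard tests and all but at most $z$ soft tests. By family 2, each variable has at most one value $v$ with $x_j[X,v]\ge3/4$. At least $z$ soft tests therefore fail, and equality forces each variable to have exactly one such value.

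Suppose that these values included a forbidden pair. With a common owner, the sum in family 3 would be at least $3/2>1+\gamma$. With different owners, it would be at least $1/2>\gamma$ for both of them, by family 1. Either case is a contradiction, so the instance is solvable. □

**Remark 3:** Fix $k\ge1$ and a sufficiently small $\epsilon$, and let $z$ grow. The reduction has size $z^{O(1)}$ and encodes $\Omega((k/\epsilon)\log z)$ clauses. As in Corollary 1(b), ETH then excludes running time $O((nd)^{ck/\epsilon})$, for a constant $c>0$ independent of $k$ and $\epsilon$.

## 7. OPEN PROBLEMS

(1) What is the optimal exponent when $d$ grows with $k$ but $d=o(\log k)$? This range lies between Theorem 2 and the fixed-dimensional results of [1; 4].

(2) Ratio $1+\epsilon_0$ requires time $k^{\Omega(k)}$ under ETH, while ratio $2$ takes polynomial time. For which intermediate ratios is time $2^{O(k)}(nd)^{O(1)}$ enough?

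(3) How does the exponent in Theorem 3 depend on the dimension?

## REFERENCES

[1] P. K. Agarwal and C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33:201–226, 2002.

[2] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

[3] M. Bădoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. In *Proc. 34th ACM Symposium on Theory of Computing*, pages 250–257, 2002.

[4] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le and G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.

[5] S. Cabello, P. Giannopoulos, C. Knauer, D. Marx and G. Rote. Geometric clustering: Fixed-parameter tractability and lower bounds with respect to the dimension. *ACM Transactions on Algorithms*, 7(4), 2011.

[6] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

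[7] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268, 2026.

[8] I. Diakonikolas, D. M. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *Advances in Neural Information Processing Systems 32*, 2019.

[9] T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. In *Proc. 20th ACM Symposium on Theory of Computing*, pages 434–444, 1988.

[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.

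[13] P. Kumar, J. S. B. Mitchell and E. A. Yıldırım. Approximate minimum enclosing balls in high dimensions using core-sets. *ACM Journal of Experimental Algorithmics*, 8, 2003.

[14] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.

[15] N. Megiddo. On the complexity of some geometric problems in unbounded dimension. *Journal of Symbolic Computation*, 10:327–334, 1990.

[16] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[17] R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.

[18] V. Shenmaier. Complexity and approximation of the smallest $k$-enclosing ball problem. *European Journal of Combinatorics*, 48:81–87, 2015.

[19] P. Traxler. The time complexity of constraint satisfaction. In *Proc. 3rd International Workshop on Parameterized and Exact Computation*, pages 190–201, 2008.
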